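# Minimax Regret of Interaction-Grounded Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Picture a voice assistant that must work out, from its user's reactions alone, which of its answers were good. Xie, Langford, Mineiro and Momennejad (2021) formalized this task as Interaction-Grounded Learning (IGL). They gave the regret bound $\widetilde O(K^{1/3}T^{2/3}/\Delta+K^2/\eta^2)$ for $K$ actions, $T$ rounds, decoder quality $\Delta$ and identifiability margin $\eta$. We show that, with $N$ policy–decoder pairs, the minimax regret is

$$\Theta\left(\min\left\{T,\ \frac{\sqrt{KT\log N}}{\Delta}+\frac{K\log N}{\eta}+\frac{\log(e+\eta^2T)}{\eta^2}\right\}\right)$$

up to universal constants, for $N\ge K^3$ and under mild restrictions on the other parameters. Our algorithm knows neither $\Delta$ nor $\eta$, and it works under a weaker identifiability assumption. For personalized feedback, we improve the best known regret from $T^{2/3}$ to $\sqrt T$ and remove one of the two identifiability conditions used before.

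## 1 Introduction

In IGL, a learner sees a context, acts, and receives feedback whose meaning it has not been told. The feedback depends on a hidden binary reward. The learner must find a decoder that extracts this reward, decide which direction of the decoded signal is the good one, and optimize its policy.

How much more does this cost than a contextual bandit? To our knowledge, the best published regret bounds grow as $T^{2/3}$, both in the original model (Xie et al., 2021) and with personalized feedback (Zhang et al., 2024), and no matching lower bound is known. The table compares them with our results, omitting logarithms. The parameters $\sigma\le2\kappa$ are defined in Section 5.

| Feedback depends on | Previous bound | This paper |
|---|---|---|
| reward | $K^{1/3}T^{2/3}/\Delta+K^2/\eta^2$ | $\sqrt{KT}/\Delta+K/\eta+1/\eta^2$, each term necessary |
| reward and context | $(KT/\sigma)^{2/3}$ | $\sqrt{KT}/\kappa$ |

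One part of the first row is routine. If $\eta$ is known, the batch method of Xie et al. followed by a contextual bandit algorithm gives $\widetilde O(\sqrt{KT}/\Delta+K/\eta^2)$. That bound is still suboptimal, because the true cost of grounding is $K/\eta+1/\eta^2$.

### Our contribution

Section 2 recalls the setting. Section 3 introduces a tilted learning objective and a test that certifies from data that its maximizer has the correct sign. The margin $\eta$ turns out to matter only through the distance of the uniform policy's value from $1/2$.

Section 4 turns the test into an online algorithm and gives the main upper bound (Theorem 2). Section 5 treats personalized feedback with a different algorithm, which has no separate exploration phase (Theorem 3). Section 6 gives the matching lower bound for the original model (Theorem 4).

## 2 Problem Definition

In each of $T$ rounds, a context $x\sim d_0$ is drawn independently and the learner chooses one of $K\ge2$ actions. The action $a$ produces a hidden reward $r\in\{0,1\}$ with mean $R(x,a)$, and feedback $y\in\mathcal Y$. Only $(x,a,y)$ is observed.

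A stochastic policy $\pi$ has value $V(\pi)=\mathbb E_{x\sim d_0,\,a\sim\pi}R(x,a)$. Given a finite policy class $\Pi$, put $V^\star=\max_{\pi\in\Pi}V(\pi)$ and

$$\operatorname{Reg}(T)=TV^\star-\mathbb E\sum_{t=1}^TR(x_t,a_t).$$

As in the online results of Xie et al., the baseline $\pi_{\rm bad}$ is the uniform policy. We write

$$v=V(\pi_{\rm bad}),\qquad g=V^\star-v,\qquad w=\min_{\pi\in\Pi}V(\pi).$$

The letters $c,C,C_1$ denote positive universal constants, and logarithms are natural.

## 3 Grounding under Conditional Independence

**Assumption 1 (conditional independence).** The law of $y$ given $(x,a,r)$ depends only on $r$.

The learner has a finite class $\Psi$ of decoders $\psi:\mathcal Y\to[0,1]$. Put $\psi_i=\mathbb E[\psi(y)\mid r=i]$, and call $\Delta\psi=\psi_1-\psi_0$ the slope of $\psi$. Let $\psi^\star$ have the largest slope, and write $\Delta=\Delta\psi^\star$. Xie et al. observed that the decoded value $V(\pi,\psi)=\mathbb E_\pi\psi(y)$ satisfies

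$$V(\pi,\psi)=\psi_0+V(\pi)\,\Delta\psi.\tag{1}$$

Their identifiability assumption is

$$g\Delta\ge v+\eta\quad\text{for some }\eta>0.\tag{2}$$

We need only the following.

**Assumption 2 (weak identifiability).** $\Delta>0$, $\ g\Delta\ge v>0$, and $\kappa:=1-2v>0$.

Condition (2) implies Assumption 2 with $\kappa\ge\eta$. Indeed, $\Delta\le0$ would give $g\Delta\le v$, so $\Delta$ and $g$ are positive. Then $v\ge V^\star/K>0$ and $1-v\ge g\ge v+\eta$.

The condition $\kappa>0$ cannot be dropped. Two actions with rewards $(1,0)$ and $y=r$ are indistinguishable from two with rewards $(0,1)$ and $y=1-r$.

For the upper bounds, we add $1-\psi$ to $\Psi$ for every $\psi\in\Psi$. This at most doubles $|\Psi|$ and cannot decrease $\Delta$, so it preserves Assumption 2. We then write $S=g\Delta$.

### 3.1 Tilted Learning Objective

For each decoder, define

$$b(\psi)=V(\pi_{\rm bad},\psi),\qquad \ell(\psi)=1-\max_{\pi\in\Pi}V(\pi,\psi),\qquad \mathcal L(\psi)=1-\ell(\psi)-b(\psi).$$

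The function $\mathcal L$ is the objective of Xie et al., maximized over policies. Its maximum is $S$, but a decoder of the wrong sign can come within $\eta$ of this value. Importance weighting estimates $\ell$ with variance of order $K\ell$, so resolving this difference directly takes about $K/\eta^2$ samples.

We instead maximize

$$\mathcal J(\psi)=\mathcal L(\psi)\left(1+\tfrac12\ell(\psi)\right).$$

After this tilt, a comparison with a wrong-sign decoder has a small gap only if its importance-weighted terms also have small variance.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold and $\Delta\psi\le0$. There is a number $m\ge\max\{\kappa,w\}$ such that*

$$\mathcal J(\psi^\star)-\mathcal J(\psi)\ge Sm/2,$$

*and both $\psi'\in\{\psi,\psi^\star\}$ satisfy $\ell(\psi')\le2m$ and $1-|\Delta\psi'|\le2m$.*

To detect when there are enough samples, we use

$$\Gamma(\psi)=\ell(\psi)+\ell(1-\psi)+\left|b(\psi)-\tfrac12\right|.$$

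This measures the distance from a perfectly symmetric problem, such as the two-action example above.

### 3.2 Sample Complexity

Given $n$ independent samples from $\pi_{\rm bad}$, let

$$\hat b(\psi)=\frac1n\sum_{t=1}^n\psi(y_t),\qquad \hat\ell(\psi)=\min\left\{1,\ \min_{\pi\in\Pi}\frac1n\sum_{t=1}^nK\pi(a_t|x_t)(1-\psi(y_t))\right\}.$$

Define $\hat{\mathcal L},\hat{\mathcal J},\hat\Gamma$ by substituting these estimates. Let $\hat\psi$ maximize $\hat{\mathcal J}$, and let $\hat\pi$ attain the inner minimum in $\hat\ell(\hat\psi)$. For $\delta\in(0,1]$, put

$$\varepsilon=\frac{2K\log(8|\Pi||\Psi|/\delta)}n,\qquad \beta=\sqrt{\frac{\log(4/\delta)}{2n}}.$$

The sample is *certified at level $\delta$* if

$$\max_\psi\hat{\mathcal L}(\psi)\ge10^5\sqrt\varepsilon\qquad\text{and}\qquad\min_\psi\hat\Gamma(\psi)\ge10^5(\varepsilon+\beta).\tag{3}$$

**Theorem 1.** *Under Assumptions 1 and 2, both of the following hold with probability at least $1-\delta$.*

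*(a) If the sample is certified, then $\Delta\hat\psi\ge\Delta/2$ and $V^\star-V(\hat\pi)\le6\sqrt\varepsilon/\Delta$.*

*(b) The sample is certified if*

$$n\ge C_1\left[\left(\frac K{S^2}+\frac K\kappa\right)\log\frac{8|\Pi||\Psi|}\delta+\frac1{\kappa^2}\log\frac8\delta\right].\tag{4}$$

***Proof Sketch.*** Bernstein's inequality controls $\hat\ell$. For $\hat b$, we compare each decoder with the hidden variable $r$ or $1-r$. The fluctuation of $r$ is shared by all decoders, so it needs no union bound. For the two decoders in Lemma 1, the total error is $O(\sqrt{m\varepsilon}+\varepsilon+\beta)$. Test (3) forces this below the gap $Sm/2$. Appendix A.1 has the full proof.

**Remark.** The term $1/\kappa^2$ in (4) is multiplied by neither $K$ nor the complexity of the classes.

## 4 An Interactive Algorithm

**Algorithm 1: Certified Grounding.** Input: $\Pi,\Psi,T$.

1. Play uniformly. After $n=1,2,4,\dots$ rounds, apply test (3) to all the data, with $\delta=n/T$.
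2. When the test first passes, compute $\hat\psi$.
3. In the remaining rounds, run Exp4 on $\Pi$ with reward $\hat\psi(y)$.

### 4.1 Analysis of Certified Grounding

**Theorem 2.** *Let $\iota=\log(K|\Pi||\Psi|)$. Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\operatorname{Reg}(T)\le C\left(\frac{\sqrt{KT\iota}}\Delta+\frac{K\iota}\kappa+\frac{\log(e+\kappa^2T)}{\kappa^2}\right).$$

*In particular, under Assumption 1 and condition (2), the bound holds with $\eta$ in place of $\kappa$.*

**Remark.** If $v\le0.49$, the regret is $O(\sqrt{KT\iota}/\Delta)$, even when the margin in (2) is zero. The proof also shows that on a fixed instance the regret is at most $3\sqrt{KT\log|\Pi|}/\Delta+O(\log T)$. So the size of the decoder class does not affect the leading term.

***Proof Sketch.*** By (1), once $\hat\psi$ is fixed, the decoded regret is exactly $\Delta\hat\psi$ times the true regret. A decoder with half the optimal slope therefore suffices. The choice $\delta=n/T$ makes the expected cost of a false certificate comparable to the cost of exploration. Appendix A.2 has the full proof.

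## 5 Learning with Personalized Feedback

We now let the meaning of the feedback vary with the context, following Maghakian et al. (2023) and Zhang et al. (2024). Identity (1) then fails. The learner is given finite classes $\mathcal F$ of functions $f(x,a)\in[0,1]$ and $\Phi$ of decoders $\phi(x,y)\in\{0,1\}$. In this section $V^\star=\mathbb E\max_aR(x,a)$, and the following replaces Assumptions 1 and 2.

**Assumption 3.**

1. $y$ is independent of $a$ given $(x,r)$.
2. $R\in\mathcal F$, and some $\phi^\star\in\Phi$ satisfies $\phi^\star(x,y)=r$ almost surely.
3. For a known $\kappa\in(0,1]$, every $x$ satisfies $\frac1K\sum_aR(x,a)\le\frac{1-\kappa}2$.

We discard the members of $\mathcal F$ that violate item 3. Write $f^1=f$ and $f^0=1-f$. If actions are drawn from $p(\cdot|x)$, the pair $(f,\phi)$ predicts the action from the feedback by

$$P^p_{f,\phi}(a|x,y)=\frac{p(a|x)f^{j}(x,a)}{\sum_{a'}p(a'|x)f^{j}(x,a')},\qquad j=\phi(x,y).$$

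If the denominator vanishes, the prediction is $p(a|x)$. By Bayes' rule, $P^p_{R,\phi^\star}$ is the true conditional law of the action. The works above use this *inverse kinematics* model with uniform $p$. We fit it to the learner's own increasingly greedy actions.

**Algorithm 2.** Put $\iota'=\log(e|\mathcal F||\Phi|)$ and $\hat f_1=0$. For epochs $m=1,2,\dots$:

1. Set $\gamma_m=\kappa\sqrt{K2^m/\iota'}$ and $\hat G_m(x,a)=\max_{a'}\hat f_m(x,a')-\hat f_m(x,a)$.
2. Choose one maximizer of $\hat f_m(x,\cdot)$. Give every other action probability $p_m(a|x)=1/(K+\gamma_m\hat G_m(x,a))$, and give the maximizer the rest.
3. Play $p_m$ for $2^m$ rounds.
4. Let $(\hat f_{m+1},\hat\phi_{m+1})$ maximize $\prod_tP^{p_m}_{f,\phi}(a_t|x_t,y_t)$ over $\mathcal F\times\Phi$, using this epoch's data.

**Theorem 3.** *Under Assumption 3, Algorithm 2 satisfies $\operatorname{Reg}(T)\le C\sqrt{KT\iota'}/\kappa$ for every $T$.*

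**Remark.** Zhang et al. (2024) make Assumption 3, written in terms of $\alpha=K(1-\kappa)/2$. They also require $\max_aR(x,a)\ge\theta>\alpha/(K-\alpha)$ at every context, which Theorem 3 does not need. Their bound is

$$O\left((KT/\sigma)^{2/3}\log^{1/3}(|\mathcal F||\Phi|T)\right),\qquad \sigma=\frac12\left(\frac\theta\alpha-\frac1{K-\alpha}\right).$$

Since $\theta\le\min\{1,\alpha\}$, we have $\sigma\le\min\{1/2,\kappa/\alpha\}\le2\kappa$. Thus our bound is smaller, up to a constant, whenever theirs is below $T$.

***Proof Sketch.*** At each context, an accurate action predictor determines the differences between rewards up to sign. If the sign is wrong, item 3 forces either those differences to be small or the prediction error to be large. Both cases can be absorbed in an induction over epochs. Appendix A.3 has the full proof.

## 6 Hardness of IGL

The lower bound holds under the original condition (2).

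**Theorem 4.** *Let $K\ge32$, $N\ge K^3$, $0<\eta\le1/32$ and $\max\{8/K,4\eta\}\le\Delta_0\le1-4\eta$. For every $T$ and every learner, there is an instance satisfying Assumption 1 and (2), with $|\Pi||\Psi|\le N$ and $\Delta\ge\Delta_0$, on which*

$$\operatorname{Reg}(T)\ge c\min\left\{T,\ \frac{\sqrt{KT\log N}}{\Delta_0}+\frac{K\log N}\eta+\frac{\log(e+\eta^2T)}{\eta^2}\right\}.$$

Theorems 2 and 4 together give the minimax rate in the abstract. The lower limit on $\Delta_0$ loses only constants, since (2) and $V^\star\le Kv$ already force $\Delta\ge\max\{1/(K-1),\eta\}$.

***Proof Sketch.*** Each term has its own construction. The first hides a good policy among random ones. The second makes the meaning of the feedback depend on which half of the actions contains the hidden policy. The third reveals that meaning only through actions that are bad under both readings. Appendix A.4 has the full proof.

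The first construction also shows that Theorem 3 is optimal for constant $\kappa\le1/2$, when $K\ge32$ and $|\mathcal F||\Phi|\le N$ with $N\ge K^3$.

## 7 Related Work

The model, identity (1) and the objective $\mathcal L$ are due to Xie et al. (2021). They also suggest a data-driven end to exploration when an upper bound on $v$ is known, and they use complemented decoders in their experiments. Xie et al. (2022) give batch guarantees for feedback that contains the action. They assume a perfect decoder and fix its sign by comparing a baseline value with $1/2$, which is the precursor of our parameter $\kappa$. Hu et al. (2024) study an information-theoretic batch objective.

Personalized IGL and its inverse kinematics model come from Maghakian et al. (2023). Zhang et al. (2024) proved the first regret bounds for it. Zhang et al. (2026) extended it to episodic MDPs, with regret $\widetilde O(T^{3/4})$.

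Several of our tools are borrowed. Exp4 is due to Auer et al. (2002). Bounding variance by the gap, as in Lemma 1, is the idea behind the Bernstein condition (Bartlett and Mendelson, 2006). Algorithm 2 uses inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), and its epoch induction adapts that of Simchi-Levi and Xu (2022). The new ingredient there is Lemma 3.

For stochastic contextual bandits, Agarwal et al. (2012) proved a lower bound of order $\sqrt{KT\log N/\log K}$. Chase et al. (2025) obtained the sharp $\sqrt{KT\log(N/K)}$ with an adaptive adversary. IGL requires i.i.d. instances, so we give a separate argument, Lemma 4, for $N\ge K^3$.

## 8 Discussion

In the original model, the regret of IGL is that of a contextual bandit observed through a channel of slope $\Delta$, plus two terms for learning which direction is good. Those two terms matter only when the uniform policy's value is close to $1/2$.

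Several questions remain. Our minimax statement uses a joint budget for $|\Pi||\Psi|$ and does not determine the role of each class separately. Theorem 3 needs $\kappa$ as an input, and we have not shown that its dependence on $\kappa$ is optimal. We have not optimized constants or running time, and we do not treat action-inclusive feedback or MDPs.

# Appendix

## A Detailed Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 1.** Put $d=|\Delta\psi|\le\Delta$, $\ \ell^\star=\ell(\psi^\star)$, $\ \zeta=1-d(1-w)$ and $m=\max\{\kappa,\zeta\}$. Then $\zeta\ge w$ and $\zeta\ge1-d$. Since $\psi_0\ge d$, identity (1) gives $\ell(\psi)=1-\psi_0+wd\le\zeta$.

Next, $g\le V^\star(1-v)$, so Assumption 2 gives $V^\star\Delta\ge v/(1-v)$. Hence

$$\max\{\ell^\star,1-\Delta\}\le1-V^\star\Delta\le2\kappa.\tag{5}$$

It remains to prove the gap. We have $\mathcal L(\psi)=(v-w)d\le v(1-\zeta)$, and therefore

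$$\mathcal J(\psi)\le v(1-\zeta)(1+\zeta/2)\le v(1-\zeta/2).$$

Also $\mathcal J(\psi^\star)=S(1+\ell^\star/2)$. Using $v\le S\le1$,

$$\mathcal J(\psi^\star)-\mathcal J(\psi)\ge(S-v)\left(1-\frac\zeta2\right)+\frac S2(\zeta+\ell^\star)\ge\frac S2\,(S-v+\zeta+\ell^\star).$$

The last bracket is at least $\zeta$. Moreover $\ell^\star\ge(1-V^\star)\Delta$, so $S+\ell^\star\ge(1-v)\Delta$. Adding $\zeta\ge(1-v)(1-\Delta)$ shows that the bracket is also at least $1-2v=\kappa$. ∎

**Lemma 2.** *With probability at least $1-\delta$, every $\psi\in\Psi$ satisfies*

$$|\hat\ell(\psi)-\ell(\psi)|\le\sqrt{\varepsilon\ell(\psi)}+\varepsilon,\qquad|\hat b(\psi)-b(\psi)|\le\sqrt{\varepsilon(1-|\Delta\psi|)}+\varepsilon+\beta,$$

*and (6) below holds for every pair $(\pi,\psi)$.*

**Proof.** We use Bernstein's inequality. For i.i.d. variables of variance at most $s^2$ that lie within $B$ of their mean, the sample mean deviates by at most $\sqrt{2s^2\lambda/n}+2B\lambda/(3n)$, except with probability $2e^{-\lambda}$. Take $\lambda=\log(8|\Pi||\Psi|/\delta)$.

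The variable $K\pi(a|x)(1-\psi(y))$ lies in $[0,K]$. Its mean is $\mu=1-V(\pi,\psi)$ and its variance is at most $K\mu$. So its sample mean satisfies

$$|\hat\mu-\mu|\le\sqrt{\varepsilon\mu}+\varepsilon/3.\tag{6}$$

The policy with $\mu=\ell(\psi)$ gives the upper bound on $\hat\ell(\psi)$. For any policy, write $\mu=\ell(\psi)+z$ with $z\ge0$. Then $\sqrt{\varepsilon\mu}\le\sqrt{\varepsilon\ell(\psi)}+z+\varepsilon/4$, which gives the lower bound. Clipping at $1$ does not increase the error.

For $\hat b$, complementing $\psi$ lets us assume $\Delta\psi\ge0$. The variable $Z=\psi(y)-r\in[-1,1]$ satisfies

$$\mathbb EZ^2\le\mathbb E|Z|=v(1-\psi_1)+(1-v)\psi_0\le1-\Delta\psi.\tag{7}$$

Its sample mean therefore deviates by at most $\sqrt{\varepsilon(1-\Delta\psi)}+\varepsilon$. By Hoeffding's inequality, the sample mean of $r$ deviates by at most $\beta$, except with probability $\delta/2$. The Bernstein bounds fail with total probability at most $4|\Pi||\Psi|e^{-\lambda}=\delta/2$. ∎

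**Proof of Theorem 1.** Work on the event of Lemma 2.

*Errors in the objectives.* Let $\operatorname{err}(\psi)=|\hat\ell(\psi)-\ell(\psi)|+|\hat b(\psi)-b(\psi)|$. Since $\beta\le\sqrt\varepsilon$ and $\operatorname{err}\le2$, we have $\operatorname{err}\le5\sqrt\varepsilon$. Both partial derivatives of $(1-\ell-b)(1+\ell/2)$ are at most $2$ in absolute value on $[0,1]^2$. Thus

$$|\hat{\mathcal J}(\psi)-\mathcal J(\psi)|\le2\operatorname{err}(\psi).\tag{8}$$

We have $\mathcal L(\psi)=g\Delta\psi$ when $\Delta\psi\ge0$, and $\mathcal L(\psi)\le v\le S$ otherwise. Hence

$$\left|\max_\psi\hat{\mathcal L}(\psi)-S\right|\le5\sqrt\varepsilon.\tag{9}$$

*Errors in $\Gamma$.* By (1),

$$\ell(\psi)+\ell(1-\psi)=1-(V^\star-w)|\Delta\psi|\ge1-|\Delta\psi|.$$

By (7), $|b(\psi)-1/2|$ differs from $\kappa/2$ by at most $1-|\Delta\psi|$. So $\Gamma(\psi)\ge\kappa/2$ for every $\psi$. With $m_0=\max\{\kappa,w\}$, inequality (5) gives $\Gamma(\psi^\star)\le\frac92\kappa+w\le6m_0$. Lemma 2 gives

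$$|\hat\Gamma-\Gamma|\le3\sqrt{\varepsilon\Gamma}+3\varepsilon+\beta\le\Gamma/2+8(\varepsilon+\beta).$$

Consequently

$$\kappa/4-8(\varepsilon+\beta)\le\min_\psi\hat\Gamma(\psi)\le9m_0+8(\varepsilon+\beta).\tag{10}$$

*Part (b).* By (9) and (10), the test passes if $S\ge(10^5+5)\sqrt\varepsilon$ and $\kappa/4\ge(10^5+8)(\varepsilon+\beta)$. Both follow from (4) when $C_1$ is large enough.

*Part (a).* If the test passes, (9) and (10) give $\sqrt\varepsilon\le10^{-4}S$ and $\varepsilon+\beta\le10^{-4}m_0$. Fix $\psi$ with $\Delta\psi\le0$, and take $m\ge m_0$ from Lemma 1. Both $\psi$ and $\psi^\star$ have error less than $Sm/8$:

- If $\kappa\ge1/2$, then $\operatorname{err}\le5\sqrt\varepsilon<S/16\le Sm/8$.
- If $\kappa<1/2$, then $S\ge v>1/4$. Lemmas 1 and 2 give $\operatorname{err}\le2\sqrt{2m\varepsilon}+2\varepsilon+\beta<m/32<Sm/8$.

By (8) and Lemma 1, $\hat{\mathcal J}(\psi)<\hat{\mathcal J}(\psi^\star)$. So $\Delta\hat\psi>0$, and

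$$\tfrac32\,g\,\Delta\hat\psi\ge\mathcal J(\hat\psi)\ge\mathcal J(\psi^\star)-20\sqrt\varepsilon\ge\tfrac34S.$$

This gives $\Delta\hat\psi\ge\Delta/2$. Finally, (6) shows that $\hat\pi$ maximizes $V(\cdot,\hat\psi)$ over $\Pi$ to within $\frac83\sqrt\varepsilon$. Dividing by $\Delta\hat\psi$ and using (1) proves the bound on $V(\hat\pi)$. ∎

### A.2 Proofs for Section 4

We use the following guarantee (Lattimore and Szepesvári, 2020, Theorem 18.1). For any fixed sequence of reward vectors in $[0,1]^K$ and advice from $M$ experts, Exp4 tuned for $n$ rounds has expected regret at most $\sqrt{2nK\log M}$ against each expert. It applies to i.i.d. rounds by conditioning on the sequence.

**Proof of Theorem 2.** With $\delta=n/T$, condition (4) reads $n\ge B+D\log(8T/n)$, where

$$B=C_1\left(\frac K{S^2}+\frac K\kappa\right)\log(|\Pi||\Psi|),\qquad D=C_1\left(\frac K{S^2}+\frac K\kappa+\frac1{\kappa^2}\right).$$

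It holds for all $n\ge n_0:=2B+2D\log(e+4T/D)$. Let $n^\star$ be the smaller of $T$ and the least power of two that is at least $n_0$.

Draw a sequence of $T$ uniform interactions in advance, independently of the randomness used in step 3. Let $\mathcal G$ be the event that Theorem 1 holds at all checkpoints $n\le n^\star$ of this sequence. Then $\Pr(\mathcal G^c)\le2n^\star/T$.

The regret equals $\mathbb E\sum_t(V^\star-V(\pi_t))$, where $\pi_t$ is the learner's policy given the past. Each summand is at most $V^\star=g+v\le2g$. So $\mathcal G^c$ contributes at most $4gn^\star$.

On $\mathcal G$, exploration costs at most $gn^\star$, and any selected decoder has slope at least $\Delta/2$. Conditionally on the pre-drawn sequence, (1) and the Exp4 guarantee bound the remaining regret by $2\sqrt{2KT\log|\Pi|}/\Delta$. Therefore

$$\operatorname{Reg}(T)\le\frac{3\sqrt{KT\log|\Pi|}}\Delta+5gn^\star.$$

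To bound $gn^\star$, let $\omega(z)=z\log(e+T/z)$. This function is subadditive, because $\omega(z)/z$ decreases. Also $\omega(z)\le z+\sqrt{zT}$, because $\log(e+s)\le1+\sqrt s$. From $n^\star\le\min\{T,2n_0\}$ and $g\le1$ we obtain

$$gn^\star\le C\left[g\min\left\{T,\frac{K\iota}{S^2}\right\}+\frac{g\sqrt{KT}}S+\frac{K\iota}\kappa+\omega\!\left(\frac K\kappa\right)+\omega\!\left(\frac1{\kappa^2}\right)\right].$$

Since $S=g\Delta$, each of the first two terms is $O(\sqrt{KT\iota}/\Delta)$. For the fourth, use $\log(1/\kappa)\le\log K+1/(K\kappa)$:

$$\omega\!\left(\frac K\kappa\right)\le\frac K\kappa\left[\log\frac1\kappa+\log\left(e+\frac{T\kappa^2}K\right)\right]\le\frac{K(1+\log K)}\kappa+\frac1{\kappa^2}+\sqrt{KT}.$$

This proves the bound. It is decreasing in $\kappa$, so the last assertion follows from $\kappa\ge\eta$. ∎

### A.3 Proofs for Section 5

Fix a context and omit it from the notation. Let $p$ be a strictly positive action distribution, let $f=R$, and let $(\hat f,\hat\phi)\in\mathcal F\times\Phi$. Define

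$$u=f-\langle p,f\rangle,\qquad\hat u=\hat f-\langle p,\hat f\rangle,\qquad H=\mathbb E_y\sum_a\left(\sqrt{P^p_{f,\phi^\star}(a|y)}-\sqrt{P^p_{\hat f,\hat\phi}(a|y)}\right)^2,$$

where $y$ has its true marginal law under $p$.

**Lemma 3.** *At least one of the following holds:*

*(i) $|u(a)-\hat u(a)|\le\dfrac{26}\kappa\sqrt{H/p(a)}$ for every $a$;*

*(ii) $\kappa^2K\min_ap(a)\le64H$.*

**Proof.** For $i\in\{0,1\}$, let $\mu_i=\langle p,f^i\rangle$ and $\Lambda_i=f^i/\mu_i$, with $\Lambda_i=1$ if $\mu_i=0$. Define $\hat\mu_i,\hat\Lambda_i$ from $\hat f$ in the same way. Let $j(i)$ be a most likely value of $\hat\phi(y)$ given $r=i$, chosen arbitrarily if $\mu_i=0$. Put

$$D_i=\sqrt{\mu_i}\,\left|\sqrt{\Lambda_i}-\sqrt{\hat\Lambda_{j(i)}}\right|,\qquad D=D_0+D_1.$$

These are functions of the action, and inequalities between such functions are pointwise. Since $\Pr(r=i,\hat\phi=j(i))\ge\mu_i/2$,

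$$\sum_ap(a)D(a)^2\le4H.\tag{11}$$

So (i) follows whenever $|u-\hat u|\le13D/\kappa$.

*Case 1: $j(0)=j(1)=j$.* At each action, $1$ lies between $\Lambda_0$ and $\Lambda_1$. It therefore lies between $\Lambda_i$ and $\hat\Lambda_j$ for some $i$, and

$$D\ge\sqrt{\mu_i}\,\left|\sqrt{\Lambda_i}-1\right|=\left|\sqrt{f^i}-\sqrt{\mu_i}\right|\ge|u|/2.$$

Now choose $i'$ with $\mu_{i'}\ge1/2$. Then

$$|\hat u|/2\le\left|\sqrt{\hat\Lambda_j}-1\right|\le\sqrt2D+|\Lambda_{i'}-1|\le\sqrt2D+2|u|\le(\sqrt2+4)D.$$

Hence $|u-\hat u|\le13D$.

*Case 2: $j(0)\ne j(1)$.* Let $\tilde f=\hat f^{j(1)}$, and define $\tilde\mu_i,\tilde\Lambda_i,\tilde u$ from $\tilde f$. Then $\tilde\Lambda_i=\hat\Lambda_{j(i)}$. Factoring a difference of squares and using $f^i,\tilde f^i\le1$ gives

$$\min\{\mu_i,\tilde\mu_i\}\,|\Lambda_i-\tilde\Lambda_i|\le2D_i\qquad(i=0,1).$$

Choose $i$ with $\mu_i\le\tilde\mu_i$. Put $s=\mu_i/\tilde\mu_i$ and $t=\tilde\mu_{1-i}/\mu_{1-i}$, with $0/0=0$. Both lie in $[0,1]$, and the two inequalities above become

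$$|u-s\tilde u|\le2D_i,\qquad|\tilde u-tu|\le2D_{1-i}.$$

For real $u,\tilde u$ we have $|u-\tilde u|\le|u-s\tilde u|+|\tilde u-tu|$. Indeed, if the signs differ, the right side is at least $|u|+|\tilde u|$. If they agree, the term that starts with the number of larger magnitude already suffices. Thus

$$|u-\tilde u|\le2D.\tag{12}$$

Also $|u|\le s|\tilde u|+2D_i\le s|u|+2D$ and $1-s\ge|\tilde\mu_1-\mu_1|$, so

$$|\tilde\mu_1-\mu_1|\,|u|\le2D.\tag{13}$$

If $j(1)=1$, then $\tilde u=\hat u$ and (12) gives (i). Otherwise $\tilde f=1-\hat f$ and $\tilde u=-\hat u$. Both $f$ and $\hat f$ satisfy item 3 of Assumption 3, so

$$\kappa\le\frac1K\sum_a(\tilde f(a)-f(a))=\tilde\mu_1-\mu_1+\frac1K\sum_a(\tilde u(a)-u(a)).$$

If $\tilde\mu_1-\mu_1\ge\kappa/2$, then (12) and (13) give $|u-\hat u|\le2|u|+2D\le10D/\kappa$, so (i) holds. If not, (12) gives $\frac1K\sum_aD(a)\ge\kappa/4$. By Jensen's inequality and (11),

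$$\frac{\kappa^2}{16}\le\frac1K\sum_aD(a)^2\le\frac{4H}{K\min_ap(a)},$$

which is (ii). ∎

**Proof of Theorem 3.** Let $H_m(x)$ be the quantity $H$ for $p_m$ and $(\hat f_{m+1},\hat\phi_{m+1})$.

*Estimation.* We use the standard likelihood argument. Given the earlier epochs, the $n=2^m$ samples of epoch $m$ are i.i.d. For a fixed candidate with $\mathbb E_xH=z$, the square root of its likelihood ratio against the truth has expectation $(1-z/2)^n$. By Markov's inequality, its likelihood is at least that of the truth with probability at most $e^{-nz/2}$. Hence $\Pr(\mathbb E_xH_m>z)\le|\mathcal F||\Phi|e^{-nz/2}$. Integrating gives

$$\mathbb EH_m\le2\iota'/2^m,\tag{14}$$

where the expectation is over the data and a fresh context.

*A recursion at each context.* Fix $x$ and put $G(a)=\max_{a'}R(x,a')-R(x,a)$. Let $\xi_m\in[0,1]$ be the least nonnegative number such that, for all actions,

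$$G\le2\hat G_m+\xi_m\qquad\text{and}\qquad\hat G_m\le2G+\xi_m.$$

We claim that

$$\xi_{m+1}\le\frac{\xi_m}2+\frac K{\gamma_m}+\frac{5408\,\gamma_mH_m}{\kappa^2}.\tag{15}$$

This is trivial if $\gamma_m<K$, so assume $\gamma_m\ge K$. Every action, including the chosen maximizer, satisfies $1/p_m(a)\le K+\gamma_m\hat G_m(a)$. In case (ii) of Lemma 3,

$$1\le\frac{64H_m(K+\gamma_m)}{\kappa^2K}\le\frac{64\gamma_mH_m}{\kappa^2},$$

which proves (15). In case (i), the AM–GM inequality gives

$$|u(a)-\hat u(a)|\le\frac1{8\gamma_mp_m(a)}+\frac{1352\gamma_mH_m}{\kappa^2}\le\frac{G(a)}4+Z,$$

where

$$Z=\frac{\xi_m}8+\frac K{8\gamma_m}+\frac{1352\gamma_mH_m}{\kappa^2}.$$

Comparing $a$ with a maximizer of $R$ gives $G(a)\le\hat G_{m+1}(a)+G(a)/4+2Z$. Comparing it with a maximizer $\hat a$ of $\hat f_{m+1}$ gives

$$\hat G_{m+1}(a)\le G(a)-G(\hat a)+\frac{G(a)+G(\hat a)}4+2Z\le2G(a)+2Z.$$

So $\xi_{m+1}\le4Z$, which proves (15).

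*Summation.* Put $\epsilon_m=K/\gamma_m=\kappa^{-1}\sqrt{K\iota'/2^m}$. By (14) and (15), $\mathbb E\xi_{m+1}\le\frac12\mathbb E\xi_m+C\epsilon_m$ for some $C\ge1$. Since $\xi_1\le1\le\epsilon_1$ and $\epsilon_m=\sqrt2\,\epsilon_{m+1}$, induction gives $\mathbb E\xi_m\le5C\epsilon_m$.

The expected regret of a round in epoch $m$ is

$$\mathbb E\sum_ap_m(a)G(a)\le2K/\gamma_m+\mathbb E\xi_m=O(\epsilon_m).$$

Every epoch that is started has $2^m\le2T$. Summing $2^m\epsilon_m$ over these epochs proves the theorem. ∎

### A.4 Proofs for Section 6

Consider the following game with binary feedback. A set $B$ of $k$ actions is identified with $[k]$, and contexts are uniform on $[k]^M$. A round *hits* $j$ if the learner plays the action $x_j\in B$. Fix $p,p'\in(0,1)$ and put $\bar p=p+(p'-p)/k$.

- Under $P_j$, for $j\in[M]$, an action in $B$ returns $\mathrm{Ber}(p')$ if it hits $j$, and $\mathrm{Ber}(p)$ otherwise.
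- Under $P_0$, every action in $B$ returns $\mathrm{Ber}(\bar p)$.

Actions outside $B$ have the same laws in all these environments. For a fixed learner, we use the same symbols for the laws of its $T$-round history.

**Lemma 4.** *Let $k\ge16$, $M\ge k^3$ and $0<\rho\le1$. Suppose that $(p-p')^2\le\rho\,q(1-q)$ for all $q$ between $p$ and $p'$, and that $\rho T\le10^{-3}k\log M$. Draw $J$ uniformly from $[M]$ and run any learner under $P_J$. Then:*

*(a) the expected number of hits of $J$ is at most $T/4$;*

*(b) $\operatorname{TV}\left(\frac1M\sum_jP_j,\ P_0\right)\le1/10$.*

**Proof.** Put $n_0=\lceil\log M/(25\rho)\rceil$. Call $j$ *live* in a round if it has been hit fewer than $n_0$ times before that round. Let $Q_j$ follow $P_j$ while $j$ is live, and $P_0$ afterwards. Put $Q=\frac1M\sum_jQ_j$. We first analyze the game under $Q_J$.

*The posterior stays spread out.* Fix $j,j'$, and let $\chi_t^2$ be the chi-square divergence between the feedback laws of $Q_j$ and $Q_{j'}$ in round $t$, given the past, the context and the action. At most $2n_0$ rounds hit a live member of $\{j,j'\}$, and in these rounds $\chi_t^2\le\rho$. In the other rounds, either the laws coincide or both means lie in $\{p,\bar p\}$, so $\chi_t^2\le\rho/k^2$. Since $\log M\ge8$, every history satisfies

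$$\sum_t\chi_t^2\le2\rho n_0+\frac{\rho T}{k^2}\le0.08\log M+2+0.001\log M\le\tfrac13\log M.$$

Under $Q_j$, the likelihood ratio $Q_j/Q_{j'}$ divided by $\prod_t(1+\chi_t^2)$ is a martingale of mean one. Summing over histories $h$ of any fixed length at most $T$, we get $\sum_hQ_j(h)^2/Q_{j'}(h)\le M^{1/3}$.

Let $W_t$ be the posterior distribution of $J$ before round $t$. By convexity of $z\mapsto1/z$,

$$\mathbb E\|W_t\|_2^2=\frac1{M^2}\sum_j\sum_h\frac{Q_j(h)^2}{Q(h)}\le\frac1{M^3}\sum_{j,j'}\sum_h\frac{Q_j(h)^2}{Q_{j'}(h)}\le M^{-2/3}.$$

For a set $U\subseteq[M]$ determined by the past, put

$$Z_t^U(a)=\sum_{j\in U}W_{t,j}\left(\mathbf 1\{x_{t,j}=a\}-\frac1k\right).$$

The coordinates of the new context are independent of each other and of the past. So

$$\mathbb E\sum_{a\in B}Z_t^U(a)^2\le\mathbb E\|W_t\|_2^2\le M^{-2/3}.\tag{16}$$

*Hits are rare.* The current context and action carry no further information about $J$. Taking $U=[M]$ in (16), the probability of hitting $J$ in a given round is at most $1/k+M^{-1/3}\le2/k$. By Markov's inequality, $J$ receives $n_0$ or more hits with probability at most $2T/(kn_0)\le0.05$.

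The laws $P_j$ and $Q_j$ agree on histories with fewer than $n_0$ hits of $j$. So the two joint laws of $J$ and the history are within $0.05$ in total variation. Under $P_J$, the expected number of hits is therefore at most $2T/k+0.05T\le T/4$. This proves (a).

*Indistinguishability.* Under $Q$, the conditional feedback mean of $a\in B$ is $\bar p+(p'-p)Z_t^U(a)$, where $U$ is the live set. The chain rule, the bound $\mathrm{KL}\le\chi^2$ and (16) give

$$\mathrm{KL}(Q\|P_0)\le\rho TM^{-2/3}\le10^{-3}M^{-1/3}\log M\le0.0012.$$

Pinsker's inequality gives $\operatorname{TV}(Q,P_0)\le0.025$. Adding $0.05$ proves (b). ∎

**Proof of Theorem 4.** It suffices to prove a lower bound for each of the three terms, truncated at $T$. All three constructions have $y\in\{0,1\}$ and satisfy Assumption 1.

**First term.** Let $\Psi=\{y\mapsto y\}$ and $\Pr(y=1\mid r)=(1-\Delta_0)/2+\Delta_0r$, so that $\Delta=\Delta_0$. Put

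$$\nu=\min\left\{\frac14,\ \frac1{100\Delta_0}\sqrt{\frac{K\log N}T}\right\}.$$

There are $N$ policies and a hidden index $J\in[N]$. With probability $1/2$, the context is a special symbol. There, all policies play action $1$, which has reward $1$, and the other actions have reward $0$. Otherwise $x$ is uniform on $[K]^N$, policy $j$ plays $x_j$, and

$$R(x,a)=\Delta_0/8+\nu\,\mathbf 1\{a=x_J\}.$$

Policy $J$ is optimal at every context. We have $v\le\Delta_0/16+1/K$ and $g=(1+\nu)(1-1/K)/2\ge7/16$. Thus

$$g\Delta-v\ge3\Delta_0/8-1/K\ge\Delta_0/4\ge\eta.$$

The non-special rounds form the game of Lemma 4 with $k=K$ and $M=N$. Its means $p,p'$ lie in $[1/8,3/4]$ and differ by $\Delta_0\nu$, so we may take $\rho=10\Delta_0^2\nu^2$. A learner in that game can simulate the special rounds, since they do not depend on $J$. By part (a), the expected number of hits is at most $T/4$.

There are $T/2$ non-special rounds in expectation, and each miss costs $\nu$. So the regret is at least $\nu T/4$ for some $J$, as required.

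For the claim about Theorem 3, take $\Delta_0=1$ in this construction, so that $y=r$. Let $\mathcal F$ consist of the $N$ reward functions, and let $\Phi$ contain only the identity decoder. Assumption 3 holds with $\kappa=1/2$, and the regret calculation is unchanged.

**Second term.** Let $k=\lfloor K/2\rfloor$ and $M=\lfloor N/4\rfloor\ge k^3$. Take disjoint action sets $B_+,B_-$, each identified with $[k]$. If an action is left over, its feedback is $\mathrm{Ber}(1/2)$. Contexts are uniform on $[k]^M$, policy $(\pm,j)$ plays $x_j$ in $B_\pm$, and $\Psi=\{y,1-y\}$. Set

$$p'=\eta,\qquad\bar p=4\eta,\qquad p=\frac{4k-1}{k-1}\,\eta\le5\eta.$$

In environment $(+,j)$, the channel is $\Pr(y=1\mid r=0)=4\eta$ and $\Pr(y=1\mid r=1)=1$. The rewards are chosen so that the mean of $y$ is

- $1-p'$ at the action $x_j\in B_+$;
- $1-p$ at the other actions of $B_+$;
- $\bar p$ on $B_-$.

All the required means lie in $[4\eta,1]$, so such rewards exist. Environment $(-,j)$ is obtained by exchanging $B_+$ with $B_-$ and $y$ with $1-y$.

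In $(+,j)$, the uniform policy has feedback mean exactly $1/2$. Hence

$$\Delta=1-4\eta,\qquad g\Delta=\tfrac12-\eta,\qquad v=\frac{1/2-4\eta}{1-4\eta}\le\tfrac12-2\eta,$$

and (2) holds. Policy $(+,j)$ has mean reward $(1-5\eta)/(1-4\eta)\ge5/6$ at every context, and no action does better. Every action outside $B_+$ has mean reward at most $1/2$, so it costs at least $1/3$. The symmetric statements hold in $(-,j)$.

Let $P_0$ have feedback mean $1-\bar p$ on $B_+$ and $\bar p$ on $B_-$. Lemma 4 applies with $\rho=32\eta$ to each sign, using the feedback $1-y$ for the sign $+$. The reference law $P_0$ is the same for both. Put

$$T'=\min\left\{T,\ 1+\left\lfloor10^{-3}k\log M/\rho\right\rfloor\right\}.$$

The first $T'$ actions depend on only $T'-1$ feedback values. By part (b), their law under either mixture is within $1/10$ of their law under $P_0$.

For some sign $s$, with $P_0$-probability at least $1/2$, at least half of these actions lie outside $B_s$. The regret in $(s,j)$, averaged over $j$, is then at least

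$$0.4\cdot\frac{T'}6\ge c\min\left\{T,\frac{K\log N}\eta\right\}.$$

**Third term.** There is one context. The two policies play actions $1$ and $2$, and $\Psi=\{y,1-y\}$. Action $1$ always returns $y=1$, and action $2$ always returns $y=0$. In environment $+$ we have $y=r$, and in environment $-$ we have $y=1-r$. All other actions have mean reward $1/2-\eta$ in both. Then $\Delta=V^\star=1$ and $g\Delta-v=2\eta(K-2)/K\ge\eta$.

Let $\bar R$ be the larger of the two regrets. In environment $+$, actions other than $1$ and $2$ are played at most $2\bar R$ times in expectation. Each such play contributes at most $4\eta^2/(1/4-\eta^2)\le17\eta^2$ to the divergence. So $\mathrm{KL}(P_+\|P_-)\le34\eta^2\bar R$.

Let $A$ be the event that action $1$ is played at most $T/2$ times. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that $P_+(A)+P_-(A^c)\ge\frac12e^{-\mathrm{KL}(P_+\|P_-)}$. Thus

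$$2\bar R\ge\frac T4\left(P_+(A)+P_-(A^c)\right)\ge\frac T8\,e^{-34\eta^2\bar R}.$$

If $\eta^2\bar R\le1$, this gives $\bar R\ge cT$. Otherwise it gives $\eta^2T\le16e^{35\eta^2\bar R}$, and so $\log(e+\eta^2T)\le38\eta^2\bar R$. In both cases,

$$\bar R\ge c\min\left\{T,\frac{\log(e+\eta^2T)}{\eta^2}\right\}.\qquad∎$$
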